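# Spectral Probes Beyond the Eigengap: Minimax Rates with Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang's Spectral Identifiability Principle bounds the error of a linear probe whose target lies in a leading eigenspace of the feature second-moment matrix. Under a margin exponent $\kappa$, it gives the rate $\tilde O(n^{-\kappa/2})$ once the eigengap exceeds the estimation error. We determine how far this guarantee can be improved. We compute the minimax excess risk, up to constants, as a function of the number of labels, the number of feature vectors, the dimension and the eigengap.

For a fixed gap, the exponent $\kappa/2$ is optimal exactly when $\kappa\ge2$. For $\kappa<2$, the optimal high-dimensional rate is $n^{-2\kappa/(\kappa+2)}$, for noiseless and arbitrary labels alike. With noiseless labels this rate persists at zero gap. With arbitrary labels, closing the gap adds only $n^{-1/2}$. The proof also gives a logarithm-free oracle inequality for halfspaces in terms of the mean inverse squared margin.

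## 1. Introduction

A linear probe is a halfspace fitted to a frozen representation. Huang [1] studies probes whose target direction lies in the top eigenspace of $\Gamma=\mathbb E[XX^\top]$, where $X$ is the feature vector. Suppose that the mass within distance $t$ of the target boundary is $O(t^\kappa)$. The Spectral Identifiability Principle (SIP) then bounds the disagreement between the plug-in probe and the target by

$$O\big(\min\{1,(\Delta/\mathrm{gap})^\kappa\}\big),\qquad \Delta=\|\widehat\Gamma-\Gamma\|_{\rm op}=\tilde O(n^{-1/2}).$$

The accompanying experiments show a transition near $\Delta\approx\mathrm{gap}$. We ask: *do this rate and this threshold belong to the problem, or only to the plug-in probe?*

**From estimating a subspace to learning a classifier.** The plug-in probe estimates its subspace without labels. The points it may misclassify lie within distance about $n^{-1/2}$ of the boundary, and the sample can contain about $n^{1-\kappa/2}$ of them. When $\kappa<2$, their labels are numerous enough to change the rate.

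**Spectral view of the remaining uncertainty.** Bounded features have only a bounded number of large eigenvalues. A small gap can hide the target among the corresponding directions, but a low-dimensional ambiguity takes few labels to resolve. In all other directions, $N$ feature vectors locate the target to accuracy $N^{-1/2}$, whatever the gap.

**Contributions.**

1. **Lower bounds.** We give explicit distributions that limit every learner, with separate terms for the eigengap and for the bulk of the spectrum.
2. **Matching upper bounds.** We attain these limits without logarithmic loss. For $\kappa=1$ and a fixed gap, the rate improves from $n^{-1/2}$ to $n^{-2/3}$, with no assumption on label noise.
3. **An oracle inequality.** The same method gives the minimax rate when spectral alignment is dropped. For $\kappa<2$ and a fixed gap, alignment squares that rate.

## 2. Related Work

**Spectral analyses.** SIP combines the Davis–Kahan theorem [2] with matrix concentration and a margin argument. Dimension-free eigenspace bounds for bounded data are classical [3], and our spectral stage uses only such facts. Pinto et al. [4] learn a halfspace inside a principal subspace estimated from unlabeled data. Our gain comes from letting labels move the probe out of that subspace. For symmetric mixtures of two Gaussians, labeled and unlabeled sample sizes combine additively [5]. Here the rate involves their product.

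**Margin bounds.** Larsen and Schalburg [7] sharpen the classical bounds [6] to a tight generalization bound at a single margin level $\gamma$. When the benchmark has constant error, these bounds give excess risk $\gamma^\kappa+1/(\gamma\sqrt n)$, hence $n^{-\kappa/(2\kappa+2)}$. Restricting the Rademacher bound to a ball of radius $n^{-1/2}$ around the plug-in probe gives $n^{-\kappa/(\kappa+1)}$. At $\kappa=1$ this does not improve the SIP exponent.

For classifiers with zero training error, Wei and Ma [8] prove uniform bounds in terms of inverse moments of the margin, with a factor $\log^2 n$. Exponents of the form $\kappa/(\kappa+2)$ already appear there. García and Petersen [9] prove noiseless lower bounds under geometric margin conditions for several nonparametric boundary classes.

**Proof techniques.** Gaussian perturbation of a halfspace comes from PAC-Bayes theory [10], and chaining with information measures from [11, 12]. The sharing of a Euclidean norm budget across scales is the phenomenon behind Talagrand's ellipsoid theorem [13]. Our noiseless learner uses one-inclusion graphs [14], Long's idea of orienting the whole cube [15], and the slack coordinates of Freund and Schapire [16]. The lower bounds use Assouad's method [17].

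**Position of this work.** To our knowledge, the minimax rates in Theorem 4.1 and the oracle inequality in Theorem 4.2 are new. They improve on single-level margin bounds by using all margin levels together, and they do not require zero training error.

## 3. Preliminaries

**Data and representation.** Let $(X,Y)\sim P$ take values in $\mathbb R^d\times\{\pm1\}$, with $d\ge2$. The learner sees $N$ independent feature vectors, of which the first $n\ge1$ are labeled. The setting of [1] is $N=n$.

**Fisher operator and subspace.** Following [1], we call $\Gamma=\mathbb E[XX^\top]$ the Fisher operator. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, and $\Pi$ is the projector onto its top-$k$ eigenspace.

**Classifier and risk.** Put $f_w(x)=\operatorname{sign}\langle w,x\rangle$, with $\operatorname{sign}0=1$, and

$$R(f)=P(f(X)\ne Y),\qquad R(w)=R(f_w),\qquad \rho(w,v)=P(f_w(X)\ne f_v(X)).$$

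The benchmark is $f_u$ for a unit vector $u$. The excess risk of a learner is $\mathbb E R(\hat f)-R(u)$. Learners may be randomized and need not output halfspaces.

Labels are *noiseless* if $Y=f_u(X)$. Excess risk is at most the expected disagreement with $f_u$, which is the loss used in [1]. For noiseless labels the two are equal.

**Notation.** We write $P\phi$ and $P_n\phi$ for population and empirical means, and $G\sim\mathcal N(0,I_d)$ for a Gaussian vector independent of the data. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\kappa,L,\mu$ below.

## 4. Minimax Rates for Spectral Probes

### 4.1 Condensed Assumptions

Fix $\kappa>0$, $L\ge2$ and $\mu\in(0,\frac12]$. Let $g\in[0,\frac14]$.

- **(V) Bounded features.** $\|X\|\le1$.
- **(M) Margin.** $P(|\langle u,X\rangle|\le t)\le(Lt)^\kappa$ for all $t>0$.
- **(A) Alignment.** The vector $u$ lies in the span of the eigenvectors of $\Gamma$ with eigenvalue at least $\mu$.
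- **(S) Spectral gap, imposed only if $g>0$.** The learner is given $k$ and a unit vector $b$ such that $\lambda_k-\lambda_{k+1}\ge g$, $\|\Pi b\|\ge\frac12$ and $u=\Pi b/\|\Pi b\|$.

The plug-in probe of [1] is given the target's coefficients in an aligned eigenbasis. The vector $b$ is a basis-free form of this information. For $k=1$ it serves to fix the sign of the eigenvector. When $g=0$, the learner receives neither $k$ nor $b$.

Assumption (A) is automatic in two cases. For a fixed gap, $\lambda_k\ge g$, so we may take $\mu=g$. If $u$ is a top eigenvector, then for every gap (M) gives

$$\lambda_1=\mathbb E\langle u,X\rangle^2\ge\int_0^{1/L}2t\,(1-(Lt)^\kappa)\,dt=\frac{\kappa}{(\kappa+2)L^2}.$$

Let $\mathcal R$ be the minimax excess risk over all instances satisfying these assumptions. Let $\mathcal R^0$ be the same quantity over noiseless instances. Finally, put

$$\theta=\min\{1,\,1/(g\sqrt N)\},$$

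with $\theta=1$ when $g=0$. This plays the role of $\min\{1,\Delta/\mathrm{gap}\}$.

### 4.2 Theorems

**Theorem 4.1 (Minimax risk of spectral probing).** *For all $d\ge2$, $1\le n\le N$ and $g\in[0,\frac14]$, the following hold.*

1. ***Arbitrary labels.*** *We have $\mathcal R\asymp T_{\rm gap}+T_{\rm bulk}$, where*
$$T_{\rm gap}=\min\Big\{\theta^\kappa,\sqrt{\theta^\kappa/n}\Big\},\qquad T_{\rm bulk}=\min\Big\{N^{-\frac\kappa2},\ (Nn)^{-\frac{\kappa}{\kappa+2}},\ \sqrt{d/n}\,(dN)^{-\frac\kappa4}\Big\}.$$

2. ***Noiseless labels.*** *We have $\mathcal R^0\asymp T^0_{\rm gap}+T^0_{\rm bulk}$, where*
$$T^0_{\rm gap}=\min\{\theta^\kappa,\,1/n\},\qquad T^0_{\rm bulk}=\min\Big\{N^{-\frac\kappa2},\ (Nn)^{-\frac{\kappa}{\kappa+2}},\ d/n\Big\}.$$

*The upper bounds hold for every $k$, and the learner in part 1 outputs a halfspace. The lower bounds hold already for $k=1$, on instances where $f_u$ is a Bayes classifier.*

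The method behind part 1 also gives a statement with no spectral assumptions. Write $\widehat R(w)=P_n\mathbf 1\{Y\langle w,X\rangle<0\}$.

**Theorem 4.2 (Inverse-square margin inequality).** *Assume only (V), and fix $\gamma>0$. Let $W$ minimize*

$$\widehat R(w)+30\,P_n\min\Big\{1,\frac{\gamma^2}{\langle w,X\rangle^2}\Big\}+\frac{80\|w\|^2}{\gamma^2n}.$$

*Then*

$$\mathbb E R\big(W+\tfrac\gamma2G\big)\le\inf_{v\in\mathbb R^d}\Big[R(v)+30\,\mathbb E\min\Big\{1,\frac{\gamma^2}{\langle v,X\rangle^2}\Big\}+\frac{80\|v\|^2}{\gamma^2n}\Big].$$

In particular, if $\gamma$ is tuned to a comparator $v$, the excess risk over $v$ is at most $98\|v\|\sqrt{\mathbb E[\langle v,X\rangle^{-2}]/n}$.

**Corollary 4.3 (Without alignment).** *Under (V) and (M) alone, with $d>n$ and any $N\ge n$, the minimax excess risk has order*

$$n^{-\kappa/(\kappa+2)}\quad(\kappa<2),\qquad \sqrt{\log(en)/n}\quad(\kappa=2),\qquad n^{-1/2}\quad(\kappa>2).$$

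**Proof sketch.**

*Step 1 (geometry).* The features locate $u$ to within $\theta$ of a known point, and to within $N^{-1/2}$ of a known subspace of bounded dimension.

*Step 2 (variance).* Gaussian perturbations of a probe at neighboring scales mostly agree away from its boundary. Their loss difference therefore has small variance, however noisy the labels are.

*Step 3 (chaining).* We sum these differences over scales. A telescoping identity controls the total information cost.

*Step 4 (lower bounds).* We hide independent signs in the top eigenvector and place one low-margin atom on each sign.

Section 6 proves the lower bounds, and Appendix A proves the upper bounds.

## 5. Interpreting and Applying the Rates

**Finite-sample behavior.** For $N=n\le d$, Theorem 4.1 reads as follows.

| Regime | SIP bound | Arbitrary labels | Noiseless labels |
|---|---|---|---|
| $\kappa<2$, fixed $g>0$ | $\tilde O(n^{-\kappa/2})$ | $n^{-2\kappa/(\kappa+2)}$ | $n^{-2\kappa/(\kappa+2)}$ |
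| $\kappa\ge2$, fixed $g>0$ | $\tilde O(n^{-\kappa/2})$ | $n^{-\kappa/2}$ | $n^{-\kappa/2}$ |
| $\kappa<2$, $g\le n^{-1/2}$ | vacuous | $n^{-1/2}+n^{-2\kappa/(\kappa+2)}$ | $n^{-2\kappa/(\kappa+2)}$ |
| $\kappa\ge2$, $g\le n^{-1/2}$ | vacuous | $n^{-1/2}$ | $n^{-1}$ |

In this setting the gap has no effect on the rate when $\kappa\le2$ and labels are noiseless, or when $\kappa\le2/3$ and labels are arbitrary. For $\kappa=1$ and arbitrary labels, the rate is

$$n^{-2/3}+\min\{n^{-1/2},\,g^{-1/2}n^{-3/4}\}.$$

**Geometric interpretation.** An eigenvector error of length $N^{-1/2}$ can be spread over $m$ coordinates, each of size $(mN)^{-1/2}$. The margin condition permits mass $(mN)^{-\kappa/2}$ on points whose classification depends on those coordinates. Labels fail to determine the $m$ signs when that mass is at most $m/n$. Equating the two gives $(Nn)^{-\kappa/(\kappa+2)}$.

**Practical use.** With a fixed gap and noiseless labels, one perceptron pass attains this rate. Start from the plug-in vector $w_0$ of Lemma A.1, computed on separate data. After each mistake, update $w\leftarrow w+\gamma YX$.

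The usual analysis [16] applies. An update increases $\|w-u\|^2$ by at most $\gamma^2-2\gamma|\langle u,X\rangle|$. Hence the number of mistakes is at most

$$\|w_0-u\|^2/\gamma^2+2\,\#\{i:|\langle u,X_i\rangle|\le\gamma\}.$$

A uniformly chosen iterate therefore has expected error $\lesssim\theta^2/(\gamma^2n)+\gamma^\kappa$. Taking $\gamma=(\theta^2/n)^{1/(\kappa+2)}$ gives $(\theta^2/n)^{\kappa/(\kappa+2)}$.

**Limitations.** The bounds are in expectation, and the learners know $\kappa,L,\mu,g$. We do not optimize the dependence on $L$ and $\mu$, which absorb the feature radius $B$ of [1]. Apart from the perceptron, we make no claim of computational efficiency. For arbitrary labels the improvement concerns excess risk. Section 6.3 shows that disagreement cannot be improved in that generality.

## 6. Hard Instances

### 6.1 Construction

Fix an integer $1\le m\le\min\{d-1,N\}$ and orthonormal vectors $e_0,\dots,e_m$. Choose $\tau\in[g,\frac14]$ and put

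$$D=\frac{1+\tau}2-\frac{1-\tau}{2m}\in[\tau,1].$$

Choose $\varphi\in(0,\frac1{20}]$ with $D\varphi\le1/(20\sqrt N)$. Choose also $\eta\in[0,1]$ and $0<p\le\bar p:=\frac18(\varphi/\sqrt m)^\kappa$. Set

$$c=1-2p-\tau\ge\tfrac12,\qquad \beta=\frac{\sqrt m\,D\tan2\varphi}{c}\le5\sqrt m\,D\varphi\le\tfrac14\sqrt{m/N}.$$

For $\sigma\in\{\pm1\}^m$, define $P_\sigma$ by the following table, in which $1\le i\le m$.

| Atom | Mass | Mean label |
|---|---|---|
| $e_0$ | $p+\tau$ | $1$ |
| $(e_0\pm e_i)/\sqrt2$ | $c(1\pm\sigma_i\beta)/(2m)$ | $1$ |
| $e_i$ | $p/m$ | $\eta\sigma_i$ |

**Geometry.** The entries of $\Gamma$ are

$$\Gamma_{00}=\frac{1+\tau}2,\qquad\Gamma_{ii}=\frac{1-\tau}{2m},\qquad\Gamma_{0i}=\Gamma_{i0}=\frac{c\beta\sigma_i}{2m},$$

and all other entries vanish. Let $\bar\sigma=m^{-1/2}\sum_i\sigma_ie_i$. The plane spanned by $e_0$ and $\bar\sigma$ is invariant. On it, the diagonal entries differ by $D$ and the off-diagonal entry is $\frac D2\tan2\varphi$. The eigenvalues outside this plane are at most $\Gamma_{11}$. Thus

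$$u_\sigma=\cos\varphi\,e_0+\sin\varphi\,\bar\sigma$$

is a top eigenvector. We have $\lambda_1\ge\Gamma_{00}\ge\frac12$, and the min–max principle on $e_0^\perp$ gives $\lambda_2\le\Gamma_{11}$. The gap is therefore at least $D\ge g$. So (A) and (S) hold with $k=1$ and $b=e_0$.

**Margin.** The atom $e_i$ has score $\langle u_\sigma,e_i\rangle=\sigma_i\sin\varphi/\sqrt m$ for $i\ge1$. Every other atom has score at least $\frac12$. Since $p\le(2\sin\varphi/\sqrt m)^\kappa$ and $L\ge2$, (M) holds. The signs of these scores also show that $f_{u_\sigma}$ is a Bayes classifier.

### 6.2 Proof of the Lower Bounds in Theorem 4.1

We use $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. This is subadditive over products, and total variation is at most $H$. Also, $(\sqrt{1+z}-\sqrt{1-z})^2\le2z^2$ for $|z|\le1$.

Suppose that $\eta^2p\le m/(16n)$. If $\sigma$ and $\sigma'$ differ in one coordinate, the laws of the entire data set satisfy

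$$H^2\le\frac{2N\beta^2}m+\frac{2n\eta^2p}m\le\frac14.\tag{6.1}$$

Their total variation is at most $\frac12$. Under a uniform prior on $\sigma$, every learner therefore has $\hat f(e_i)\ne\sigma_i$ with probability at least $\frac14$, for each $i$. Each such mistake costs $\eta p/m$, so the average excess risk is at least $\eta p/4$.

For arbitrary labels, take $p=\bar p$ and the largest admissible $\eta$. For noiseless labels, take $\eta=1$ and the largest admissible $p$. This gives

$$\mathcal R\gtrsim\min\{\bar p,\sqrt{m\bar p/n}\},\qquad\mathcal R^0\gtrsim\min\{\bar p,\,m/n\}.\tag{6.2}$$

**The gap term.** Take $m=1$, $\tau=g$ and $\varphi=\theta/20$. Then $D=g$, so the choice is admissible, and $\bar p\asymp\theta^\kappa$. Thus (6.2) gives $T_{\rm gap}$ and $T^0_{\rm gap}$.

**The bulk term.** Put $\nu=nN^{-\kappa/2}$, so that

$$nT_{\rm bulk}=\min\Big\{\nu,\ \nu^{\frac2{\kappa+2}},\ \sqrt{\nu d^{1-\kappa/2}}\Big\},\qquad nT^0_{\rm bulk}=\min\Big\{\nu,\ \nu^{\frac2{\kappa+2}},\ d\Big\}.\tag{6.3}$$

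Take $\tau=\frac14$ and $\varphi=1/(20\sqrt N)$. Then $\bar p\asymp\nu m^{-\kappa/2}/n$.

If $\nu\le1$, the choice $m=1$ makes both bounds in (6.2) of order $\nu/n$.

If $\nu>1$, then $\kappa<2$ because $n\le N$. Take $m=\min\{d-1,\lfloor\nu^{2/(\kappa+2)}\rfloor\}\le N$. Then $\bar p\gtrsim m/n$. The two bounds become $\sqrt{\nu m^{1-\kappa/2}}/n\asymp T_{\rm bulk}$ and $m/n\asymp T^0_{\rm bulk}$. ∎

### 6.3 Labels Are Necessary for the Improvement

Use the parameters of the gap term with $p=\bar p$. For a rule that ignores labels, the second term of (6.1) is absent. Such a rule has worst-case error $\gtrsim\theta^\kappa$ even when $\eta=1$. This covers the plug-in probe, so its SIP exponent is tight.

The second term also vanishes when $\eta=0$. Hence, under arbitrary labels, every learner has worst-case *disagreement* $\gtrsim\theta^\kappa$. In these instances the disagreement lies on points where the label is a fair coin.

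### 6.4 Proof of the Lower Bound in Corollary 4.3

Take $\delta_1\ge\dots\ge\delta_m>0$ with $\sum_i\delta_i^2=1$, and masses $p_i$ with $\sum_{l\ge i}p_l\le\delta_i^\kappa$. Put mass $p_i$ on $e_i$, with mean label $\sigma_i\eta_i$, where $\eta_i=\min\{1,(8np_i)^{-1/2}\}$. Put the remaining mass on $e_0$, with label $1$.

The vector $u_\sigma=(e_0+\sum_i\sigma_i\delta_ie_i)/\sqrt2$ defines a Bayes classifier and satisfies (M). The feature law does not depend on $\sigma$, and flipping $\sigma_i$ gives $H^2\le2n\eta_i^2p_i\le\frac14$. As above, the minimax excess risk is at least $\frac14\sum_i\eta_ip_i$.

- For $\kappa<2$, take $m=\lfloor n^{2/(\kappa+2)}\rfloor$, $\delta_i=m^{-1/2}$ and $p_i=m^{-1-\kappa/2}$. The bound has order $m/n$.
- For $\kappa>2$, take $m=\delta_1=p_1=1$. The bound has order $n^{-1/2}$.
- For $\kappa=2$, take $m=\lfloor n^{1/3}\rfloor$, $h_m=\sum_{i\le m}1/i$, $\delta_i^2=1/(ih_m)$ and $p_i=1/(2i^2h_m)$. Then $8np_i\ge1$, and the bound equals $\frac1{16}\sqrt{h_m/n}$. ∎

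## 7. Discussion and Future Directions

**What the SIP diagnostic measures.** The ratio $\Delta/\mathrm{gap}$ governs the worst-case accuracy of a probe whose subspace is estimated without labels. A representation that fails this test can still support fast learning, provided the target is aligned with its large eigenvalues.

**Open directions.** It remains to find the sharp dependence on $\mu$ when many eigenvalues compete with the target. We also do not know under which noise models the rate $n^{-2\kappa/(\kappa+2)}$ is attainable in polynomial time.

## 8. Conclusion

For a fixed gap, the exponent in the SIP risk bound can be improved exactly when $\kappa<2$. The minimax risk is the sum of a gap term that does not depend on the dimension and a bulk term that does not depend on the gap. The gap term never exceeds $n^{-1/2}$, or $1/n$ for noiseless labels.

## Appendix A. Formal Statements and Proofs

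### A.1 The Spectral Stage

The upper bounds in Theorem 4.1 are trivial when $N=1$. Otherwise, reserve $\lceil n/2\rceil$ labeled points for a second stage. Compute the empirical second-moment matrix $\widehat\Gamma$ from the remaining $N'\ge N/3$ feature vectors. In proving Theorem 4.1 we write $n$ for $\lceil n/2\rceil$, which changes the rates only by constants.

**Lemma A.1 (Localization).** *From $\widehat\Gamma$ one can compute a vector $w_0$ and an orthogonal projector $Q$, whose kernel has dimension $r\le2/\mu$, such that*

$$\mathbb E\|w_0-u\|^s\lesssim\theta^s\quad(s\in\{2,\kappa\}),\qquad\mathbb E\|Qu\|^2\lesssim1/N.$$

*Proof.* The variable $\|\widehat\Gamma-\Gamma\|_F$ has mean at most $N'^{-1/2}$, and changing one observation changes it by at most $2/N'$. McDiarmid's inequality gives $\mathbb E\Delta^s\lesssim N^{-s/2}$.

If $g=0$, take $w_0=0$. Otherwise, let $\widehat\Pi$ be a top-$k$ projector of $\widehat\Gamma$. Take $w_0=\widehat\Pi b/\|\widehat\Pi b\|$, or $w_0=0$ if $\widehat\Pi b=0$. The Davis–Kahan and Weyl inequalities give $\|\widehat\Pi-\Pi\|_{\rm op}\le2\Delta/g$. Hence

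$$\|w_0-u\|\le\frac{2\|\widehat\Pi b-\Pi b\|}{\|\Pi b\|}\le\frac{8\Delta}g.$$

Together with $\|w_0-u\|\le2$, this proves the first claim.

Let $Q$ project onto the eigenvectors of $\widehat\Gamma$ with eigenvalue at most $\mu/2$. Since $\operatorname{tr}\widehat\Gamma\le1$, we have $r\le2/\mu$. Let $\Pi_\mu$ project onto the space in (A). Then

$$\mu\|Q\Pi_\mu\|_{\rm op}\le\|Q\Gamma\Pi_\mu\|_{\rm op}\le\|Q\widehat\Gamma\Pi_\mu\|_{\rm op}+\Delta\le\tfrac\mu2\|Q\Pi_\mu\|_{\rm op}+\Delta.$$

Thus $\|Qu\|\le2\Delta/\mu$. ∎

If $f_w(x)\ne f_u(x)$ and $\|x\|\le1$, then $|\langle u,x\rangle|\le\|w-u\|$. So (M) gives

$$\rho(w,u)\le(L\|w-u\|)^\kappa.\tag{A.1}$$

When $n\theta^\kappa\le1$, both gap terms equal $\theta^\kappa$, and the output $f_{w_0}$ proves both upper bounds. In Sections A.4 and A.5 we may therefore assume that $n\theta^\kappa>1$.

### A.2 Chaining over Margin Scales

Define $\psi_t^w(x)=\exp(-\langle w,x\rangle^2/(2t^2))$. For $\|x\|\le1$,

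$$\Pr\{f_{w+tG}(x)\ne f_w(x)\}\le\tfrac12\psi_t^w(x),\qquad 2^{-1/2}\psi_t^w(x)\le\mathbb E\psi_t^{w+tG}(x)\le\psi_{\sqrt2t}^w(x).\tag{A.2}$$

The first inequality is the Gaussian tail bound. The others follow from the identity

$$\mathbb E\psi_t^{w+tG}(x)=(1+\|x\|^2)^{-1/2}\exp\Big(-\frac{\langle w,x\rangle^2}{2t^2(1+\|x\|^2)}\Big).$$

Let $\mathcal S$ be a sample of $n$ independent labeled points. Let $W$ be any function of $\mathcal S$ with values in $\mathbb R^d$ and $\mathbb E\|W\|^2<\infty$. Fix scales $t_j=2^{-j/2}t_0$ and weights

$$0<\alpha_0\le\dots\le\alpha_J=1,\qquad\alpha_{j+1}\le2\alpha_j.$$

Writing $I(\cdot\,;\cdot)$ for mutual information, put

$$I_j=I(W;W+t_jG),\qquad K_j=2I_j-I_{j+1}\quad(j<J),\qquad K_J=I_J.$$

The Gaussian maximum-entropy bound gives $I_j\le\mathbb E\|W\|^2/(2t_j^2)<\infty$.

**Proposition A.2.** *Assume (V). Then $0\le K_j\le I_j$, and*

$$\sum_{j=a}^Jt_j^2K_j\le2t_a^2I_a\qquad(0\le a\le J).\tag{A.3}$$

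*Moreover, for every fixed $u\in\mathbb R^d$,*

$$\begin{aligned}\mathbb ER(W+t_JG)\le{}&\mathbb E\Big[\widehat R(W)+15\sum_{j=0}^J\alpha_jP_n\psi^W_{\sqrt2t_j}\Big]+\alpha_0\,\mathbb E\rho(W,u)\\&+\frac1n\sum_{j=0}^J\Big(27\alpha_jI_j+\frac{2K_j}{\alpha_j}\Big).\end{aligned}\tag{A.4}$$

*Proof.* Write $p_j=\mathbb EP\psi^W_{t_j}$, $\hat p_j=\mathbb EP_n\psi^W_{\sqrt2t_j}$ and $Z_j=W+t_jG_j$, where the $G_j$ are independent copies of $G$.

**Step 1: an information inequality.** Let $\phi_v$ be a family of functions with values in $[-1,1]$, let $V$ be a random index, and let $0<\alpha\le1$. Then

$$\mathbb E(P-P_n)\phi_V\le\alpha\,\mathbb EP\phi_V^2+\frac{I(\mathcal S;V)}{\alpha n}.\tag{A.5}$$

Indeed, $e^z\le1+z+z^2$ for $|z|\le1$. So for each fixed $v$,

$$\mathbb E\exp\big(n\alpha(P-P_n)\phi_v-n\alpha^2P\phi_v^2\big)\le1.$$

The Donsker–Varadhan inequality, applied to the law of $(\mathcal S,V)$ and the product of its marginals, gives (A.5).

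**Step 2: from empirical to population margins.** Apply (A.5) to $\psi_{t_j}^{Z_j}\in[0,1]$ with $\alpha=\frac12$. Since $I(\mathcal S;Z_j)\le I_j$, we obtain

$$\mathbb EP\psi_{t_j}^{Z_j}\le2\,\mathbb EP_n\psi_{t_j}^{Z_j}+4I_j/n.$$

By (A.2), this implies

$$p_j\le3\hat p_j+6I_j/n.\tag{A.6}$$

**Step 3: approximations that carry little information.** For $j<J$, draw $W_j$ afresh from the conditional law of $W$ given $Z_j$. Put $V_j=W_j+t_jG_j'$, with fresh Gaussian noise $G_j'$. Put $V_J=Z_J$. These constructions are carried out independently across $j$, given $W$. Only $V_J$ is used by the learner.

Each of the pairs $(W,Z_j)$, $(W_j,Z_j)$ and $(W_j,V_j)$ has the same law. The triangle inequality for $\rho$ and (A.2) therefore give

$$\mathbb E\rho(W,V_j)\le3\,\mathbb E\rho(W,Z_j)\le\tfrac32p_j.\tag{A.7}$$

This also holds for $j=J$.

Given $W_j$, the vectors $Z_j$ and $V_j$ are independent with law $\mathcal N(W_j,t_j^2I_d)$. Their average is sufficient for $W_j$ and has noise variance $t_{j+1}^2$. Hence

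$$I_{j+1}=I(W_j;Z_j,V_j)=2I_j-I(Z_j;V_j).$$

Thus $K_j=I(Z_j;V_j)$. Data processing along $W\to Z_j\to W_j\to V_j$ gives

$$0\le I(W;V_j)\le K_j\le I_j.$$

For $j=J$ these inequalities hold by definition. Finally, $t_j^2K_j=2t_j^2I_j-2t_{j+1}^2I_{j+1}$ for $j<J$. The sum in (A.3) therefore equals $2t_a^2I_a-t_J^2I_J$, which proves (A.3).

**Step 4: summing the chain.** Let $\ell_v(x,y)=\mathbf 1\{f_v(x)\ne y\}$, $V_{-1}=u$ and $K_{-1}=0$. By data processing and conditional independence,

$$I(\mathcal S;V_j,V_{j-1})\le I(W;V_j,V_{j-1})\le K_j+K_{j-1}.$$

Apply (A.5) with $\alpha=\alpha_j$ to $\ell_{V_j}-\ell_{V_{j-1}}$, whose square has $P$-mean $\rho(V_j,V_{j-1})$. Sum over $0\le j\le J$, and note that $\mathbb E(P-P_n)\ell_u=0$. Using (A.7) and $\alpha_{j-1}\le\alpha_j\le2\alpha_{j-1}$, we get

$$\mathbb E(P-P_n)\ell_{V_J}\le\frac92\sum_j\alpha_jp_j+\alpha_0\,\mathbb E\rho(W,u)+\frac2n\sum_j\frac{K_j}{\alpha_j}.$$

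By (A.2), $\mathbb EP_n\ell_{V_J}\le\mathbb E\widehat R(W)+\hat p_J$. Points with $\langle W,X\rangle=0$ are covered because $\psi=1$ there. Adding these two bounds and substituting (A.6) proves (A.4). ∎

The objectives minimized below are lower semicontinuous and coercive, uniformly in the labeled sample. They therefore have bounded measurable minimizers.

### A.3 Proofs of Theorem 4.2 and Corollary 4.3

Take $t_J=\gamma/2$ and $\alpha_j=2^{j-J}=t_J^2/t_j^2$. Use $I_j\le\mathbb E\|W\|^2/(2t_j^2)$, together with $\sum_j\alpha_j^2\le\frac43$ and (A.3). The last term of (A.4) is then at most

$$(18+2)\frac{\mathbb E\|W\|^2}{nt_J^2}=\frac{80\,\mathbb E\|W\|^2}{\gamma^2n}.$$

With $z=\langle w,x\rangle^2/\gamma^2$, we also have

$$\sum_j\alpha_j\psi^w_{\sqrt2t_j}(x)=\sum_j\alpha_je^{-\alpha_jz}\le2\int_0^1e^{-sz}\,ds\le2\min\{1,1/z\}.$$

Let $J\to\infty$, so that $\alpha_0\to0$. Then (A.4) bounds $\mathbb ER(W+\frac\gamma2G)$ by the expected objective at $W$. This is at most the expected objective at any fixed $v$, which proves Theorem 4.2.

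For the corollary, (M) gives

$$\mathbb E\min\{1,\gamma^2/\langle u,X\rangle^2\}\le\int_0^1\min\{1,(L\gamma)^\kappa s^{-\kappa/2}\}\,ds.$$

For $\gamma\le1$, the integral is $\lesssim\gamma^\kappa$ if $\kappa<2$, $\lesssim\gamma^2\log(e/\gamma)$ if $\kappa=2$, and $\lesssim\gamma^2$ if $\kappa>2$. Take $v=u$, and take $\gamma$ equal to $n^{-1/(\kappa+2)}$, $(n\log(en))^{-1/4}$ and $n^{-1/4}$, respectively. ∎

### A.4 Upper Bound for Arbitrary Labels

We condition on the spectral stage until the end of Step 3.

**Step 1: scales and weights.** Put

$$q=n(T_{\rm gap}+T_{\rm bulk})\ge\sqrt{n\theta^\kappa}>1,\qquad\varepsilon=\min\{\tfrac12,\tfrac\kappa4\}.$$

Define

$$t_j=2^{-j/2}\theta,\qquad m_j=\frac1{Nt_j^2},\qquad\omega_j=\max\big\{2^{\varepsilon j},\ \min(m_j,\,d^{1-\varepsilon}m_j^\varepsilon)\big\}.$$

Since $\theta\ge N^{-1/2}$, we have $m_0\le1$ and $\omega_0=1$. Also, $m_{j+1}=2m_j$, so $2^\varepsilon\le\omega_{j+1}/\omega_j\le2$.

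Let $J$ be the first index with $\omega_J\ge q$, and set $\alpha_j=\omega_j/\omega_J$. These weights are admissible in Proposition A.2. They satisfy $\omega_J\le2q$ and $\sum_{j\le J}\omega_j\lesssim q$.

**Step 2: the information cost.** For any $W$ as in Proposition A.2, put

$$\Sigma=1+\theta^{-2}\,\mathbb E\|W-w_0\|^2+N\,\mathbb E\|QW\|^2.$$

Apply subadditivity of entropy and the Gaussian maximum-entropy bound on the kernel and the range of $Q$. This gives

$$I_j\le\frac r2\log(1+2^j\Sigma)+\frac d2\log\Big(1+\frac{\Sigma m_j}d\Big)\lesssim\Sigma\Big[j+1+d\log\Big(1+\frac{m_j}d\Big)\Big]\lesssim\Sigma\,\omega_j.\tag{A.8}$$

In particular, $\sum_j\alpha_jI_j\lesssim q\Sigma$. We next show that $\sum_jK_j/\omega_j\lesssim\Sigma$, by covering the indices with three ranges.

- Suppose $m_j\le2^{\varepsilon j}$. Then $K_j\le I_j$ and (A.8) give $K_j/\omega_j\lesssim\Sigma(j+1+m_j)2^{-\varepsilon j}$. The numbers $m_j2^{-\varepsilon j}$ increase geometrically and are at most $1$ on this range. The sum is $\lesssim\Sigma$.
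- Suppose $m_j>d$. Then $K_j/\omega_j\lesssim\Sigma\big[(j+1)2^{-\varepsilon j}+(m_j/d)^{-\varepsilon}\log(1+m_j/d)\big]$. This also sums to $\lesssim\Sigma$.
- Suppose $2^{\varepsilon j}<m_j\le d$, so that $\omega_j=m_j$. If this range is nonempty, let $a$ be its first index. By (A.3) and (A.8), its contribution is at most $N\sum_{j=a}^Jt_j^2K_j\le2I_a/\omega_a\lesssim\Sigma$.

Since $1/\alpha_j\le2q/\omega_j$, the last term of (A.4) is at most $c_1q\Sigma/n$. The constant $c_1$ depends only on $\kappa$ and $\mu$.

**Step 3: the learner.** Let $W$ minimize

$$\begin{aligned}F(w)={}&\widehat R(w)+15\sum_{j=0}^J\alpha_jP_n\psi^w_{\sqrt2t_j}+\frac{(2L)^\kappa}q\|w-w_0\|^\kappa\\&+\frac{c_1q}n\Big(\frac{\|w-w_0\|^2}{\theta^2}+N\|Qw\|^2\Big).\end{aligned}$$

The learner outputs $\hat w=W+t_JG$. We have $\alpha_0\le1/q$, and (A.1) gives

$$\rho(W,u)\le(2L)^\kappa\big(\|W-w_0\|^\kappa+\|u-w_0\|^\kappa\big).$$

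Hence (A.4), Step 2 and $F(W)\le F(u)$ yield

$$\mathbb ER(\hat w)\le\mathbb EF(u)+\frac{(2L)^\kappa}q\|u-w_0\|^\kappa+\frac{c_1q}n.$$

Let $\zeta\ge0$ be independent of $X$, with $\Pr(\zeta\ge s)=e^{-s^2/2}$. By (M),

$$P\psi_t^u=\Pr(|\langle u,X\rangle|\le t\zeta)\le(Lt)^\kappa\,\mathbb E\zeta^\kappa\lesssim t^\kappa.$$

Also, $\mathbb E\widehat R(u)\le R(u)$. Averaging over the spectral stage with Lemma A.1 now gives

$$\mathbb ER(\hat w)-R(u)\lesssim\frac qn+\frac1q\Big(\theta^\kappa+\sum_{j\le J}\omega_jt_j^\kappa\Big).\tag{A.9}$$

**Step 4: evaluating the sum.** Since $\varepsilon<\kappa/2$, we have

$$\sum_{j\le J}\omega_jt_j^\kappa\lesssim\theta^\kappa+N^{-\kappa/2}\Lambda,\qquad\Lambda=\sum_{j\le J:\ m_j>1}\min(m_j,d^{1-\varepsilon}m_j^\varepsilon)\,m_j^{-\kappa/2}.$$

Step 1 gives $n\theta^\kappa\le q^2$. It remains to prove that $\nu\Lambda\lesssim q^2$, where $\nu=nN^{-\kappa/2}$.

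If $\nu\le1$, this follows from $\Lambda\le\sum_{j\le J}\omega_j\lesssim q$.

Suppose that $\nu>1$, so $\kappa<2$. The terms with $m_j\le d$ equal $m_j^{1-\kappa/2}$, increase geometrically, and have $m_j\le\min\{d,2q\}$. Terms with $m_j>d$ occur only if $d<2q$, and their sum is

$$d^{1-\kappa/2}\sum_{j\le J:\ m_j>d}(m_j/d)^{\varepsilon-\kappa/2}\lesssim d^{1-\kappa/2}.$$

Thus $\Lambda\lesssim\min\{q,d\}^{1-\kappa/2}$. By (6.3), either $q\ge\nu^{2/(\kappa+2)}$ or $q^2\ge\nu d^{1-\kappa/2}$. In both cases $\nu\Lambda\lesssim q^2$.

The right side of (A.9) is therefore $\lesssim q/n=T_{\rm gap}+T_{\rm bulk}$. ∎

### A.5 Upper Bound for Noiseless Labels

We use two results from [14].

- If a subset of a Boolean cube has VC dimension $v$, the subgraph it induces has an orientation with all out-degrees at most $v$.
- A class of VC dimension $v$ can be learned from $n$ noiseless labels with expected error at most $v/(n+1)$.

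The second result gives error at most $d/(n+1)$ for homogeneous halfspaces. We will construct another learner with error

$$\lesssim1/n+(Nn)^{-\kappa/(\kappa+2)}=\big(1+\nu^{2/(\kappa+2)}\big)/n.\tag{A.10}$$

Here $T^0_{\rm gap}=1/n$ and $\nu^{2/(\kappa+2)}\le1+\nu$. By (6.3), the better of the two guarantees then proves the claim.

**Step 1: a nested family of labelings.** Fix $Q$ and points $x_1,\dots,x_{n+1}$ in the unit ball. For $\ell\in\{1,2,4,\dots\}$, let $\mathcal B_\ell$ consist of all $y\in\{\pm1\}^{n+1}$ for which some $w\in\mathbb R^d$ and $\xi\in\mathbb R^{n+1}$ satisfy

$$y_i(\langle w,x_i\rangle+\xi_i)\ge1\quad\text{for all }i,\qquad\|Qw\|^2+\|\xi\|^2\le\ell.$$

Suppose that $\mathcal B_\ell$ shatters $m>r$ coordinates, say the first $m$. Let $M$ be the orthogonal projector onto

$$\Big\{z\in\mathbb R^m:(I-Q)\sum_iz_ix_i=0\Big\}.$$

Then $\operatorname{tr}M\ge m-r$. For $z$ in this space, choose $(w,\xi)$ realizing the signs of $z$. This gives

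$$\|z\|_1\le\sum_{i\le m}z_i(\langle w,x_i\rangle+\xi_i)\le\sqrt\ell\,\Big(\Big\|\sum_iz_ix_i\Big\|^2+\|z\|^2\Big)^{1/2}.$$

Take expectations over $z\sim\mathcal N(0,M)$. Since $\sqrt{M_{ii}}\ge M_{ii}$ and $M\preceq I$, we obtain $\sqrt{2/\pi}\,(m-r)\le\sqrt{2\ell m}$. Hence $\mathcal B_\ell$ has VC dimension at most $v=2r+4\ell$.

Let $\mathcal B_\ell^+$ consist of $\mathcal B_\ell$ and its neighbors in the cube. If $\mathcal B_\ell^+$ shatters $m$ coordinates, Sauer's lemma gives

$$2^m\le(m+1)\sum_{i\le v}\binom mi.$$

This forces $m\lesssim v$. Since $r\le2/\mu$, the VC dimension of $\mathcal B_\ell^+$ is $\lesssim\ell$.

**Step 2: orienting the cube.** Orient each $\mathcal B_\ell^+$ with out-degrees $\lesssim\ell$. For each edge of the cube, find the least $\ell$ for which the edge has an endpoint in $\mathcal B_\ell$, and use its orientation in $\mathcal B_\ell^+$. Such an $\ell$ exists, because $\mathcal B_\ell$ is the whole cube once $\ell\ge n+1$.

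Every edge at a vertex of $\mathcal B_\ell$ is assigned to a level at most $\ell$. Summing over the dyadic levels shows that the vertex has out-degree $\lesssim\ell$.

**Step 3: prediction.** Put the $n$ training points and the test point in uniformly random order, and build this orientation from the ordered list. The training labels specify an edge. Predict the test label according to its head.

A mistake occurs exactly when this edge leaves the vertex of true labels. By exchangeability, the error probability is the expected out-degree of that vertex divided by $n+1$.

For any $\gamma>0$, the true labels are realized by

$$w=u/\gamma,\qquad\xi_i=Y_i\,\mathbf 1\{|\langle u,X_i\rangle|\le\gamma\}.$$

They therefore lie in some $\mathcal B_\ell$ with

$$\ell\le1+2\|Qu\|^2/\gamma^2+2\,\#\{i:|\langle u,X_i\rangle|\le\gamma\}.$$

By Lemma A.1 and (M), the expected error is

$$\lesssim\frac1n+\frac1{Nn\gamma^2}+\gamma^\kappa.$$

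Taking $\gamma=(Nn)^{-1/(\kappa+2)}$ proves (A.10) and completes the proof of Theorem 4.1. ∎
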